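# A threshold for tolerance reduction in inexact cutting plane methods for semi-infinite variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inexact cutting plane method of Fang, Wu and Birbil, which multiplies the tolerance of its subproblems by $1-\varepsilon$ in each iteration. The mapping is Lipschitz continuous and pseudo-co-coercive, an interior point is known, and the constraints are seen only through the separation step. For a sufficiently large initial tolerance, a small target gap $\gamma$, and a feasibility tolerance that is a small multiple of $\gamma^2$, we show that the critical value of $\varepsilon$ in dimension $n$ has order $1/n$. If $\varepsilon\le 1/(20n)$, suitable inexact solutions lead to $O(n\log(1/\gamma))$ cuts. If $\varepsilon\ge10/n$, every deterministic or randomized way of choosing them needs $2^{\Omega(n)}$ cuts on some linear program, even with most violated constraints and inverse polynomial tolerances. When the two final tolerances are small and equal, as in the original method, $2^{\Omega(n^{1/5})}$ iterations are needed in the worst case for every $\varepsilon$.

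**Keywords** Variational inequality problem · Inexact cutting plane method · Semi-infinite programming · Lower complexity bound

## 1 Introduction

Let $Q\subset R^n$ be a polytope, $T$ a compact subset of $R^1$, and $u:T\to R^n$, $\lambda:T\to R^1$ continuous functions. Put $\omega(t,x)=\langle u(t),x\rangle-\lambda(t)$ and

$$X=\{x\in Q\mid \omega(t,x)\le0\ \text{ for all } t\in T\}. \tag{1.1}$$

Given $F:Q\to R^n$, the problem VI$(X,F)$ asks for $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X. \tag{1.2}$$

Fang, Wu and Birbil [4] proposed an inexact version of the classical cutting plane scheme [2, 8] for this problem. Each iteration solves a finite relaxation up to a tolerance, adds a constraint violated by more than $\delta$ if there is one, and multiplies the tolerance by $1-\varepsilon$. They prove finite termination for every $\varepsilon\in(0,1)$ and use $\varepsilon=0.5$ in their experiments. They also remark that the method takes polynomial time when $F$ is Lipschitz continuous and pseudo-co-coercive. That remark rests on the cost of a single subproblem [5], and the number of subproblems is not estimated.

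Exponential examples are known for exact methods. Those in [14, Sect. 3.3] and [17] have subproblems with many minimizers, and the slow runs use unfavorable ones. Zhang and Sandholm [18] give an example with unique subproblem solutions for the related double oracle method for games. None of these results rules out a good choice of *inexact* solutions. Such a choice can matter greatly, as level methods [10] and column generation with well-centered suboptimal points [6] show. Moreover, the problem itself is tractable by other means; see [11, 12] for localization methods, [1] for a polynomial algorithm under the Minty condition, and [16] for first-order methods with semi-infinite constraints.

In this paper we ask how fast the tolerance may decrease before no choice of inexact solutions can help. We distinguish the target gap $\gamma$ from the feasibility tolerance $\delta$, and we assume that new constraints are learned only from the separation step. For large $n$ and problem constants of polynomial size, we obtain three results.

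1. If $\varepsilon\le1/(20n)$, the initial tolerance is polynomially large and $\delta\le\gamma^2/\mathrm{poly}(n)$, then $O(n\log(n/\gamma))$ cuts suffice (Theorem 1).
2. If $\varepsilon\ge10/n$ and $\gamma,\delta$ are below an inverse polynomial in $n$ and the initial tolerance, then every rule needs $2^{n/5}$ cuts for some constant $F$ (Theorem 2). If the tolerance is never reduced below $\gamma$, some affine $F$ still requires $2^{\Omega(n^{1/5})}$ cuts.
3. If $\gamma=\delta\le1/200$, then every rule needs $2^{\Omega(n^{1/5})}$ iterations in the worst case, whatever the initial tolerance and $\varepsilon$ are (Theorem 3). Thus Algorithm 1 of [4], as stated there, has no polynomial iteration bound.

Section 2 describes the method and the model. Section 3 treats slow reduction of the tolerance. Section 4 gives a general construction for fast reduction, and Sect. 5 applies it to two examples. Section 6 concludes the paper.

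## 2 Preliminaries

Norms are Euclidean unless indicated otherwise. The following assumption holds throughout.

**Assumption 1** The diameter of $Q$ is at most $D$. On $Q$, the mapping $F$ is $L$-Lipschitz, satisfies $\|F\|\le M$, and is pseudo-co-coercive with modulus $\alpha>0$, that is,

$$F(x)^T(y-x)\ge0\quad\text{implies}\quad F(y)^T(y-x)\ge\alpha\|F(y)-F(x)\|^2. \tag{2.1}$$

A point $\hat x$ and a number $r>0$ are given such that the ball $B(\hat x,r)$ lies in $X$ and $\omega(t,\hat x)\le-r$ for all $t\in T$.

We call a problem *regular* if Assumption 1 holds with $D=M=L=1/\alpha=1/r=2n$. A mapping is *co-coercive* with modulus $\alpha$ if $(F(y)-F(x))^T(y-x)\ge\alpha\|F(y)-F(x)\|^2$ for all $x,y$. Such a mapping satisfies (2.1) and is $1/\alpha$-Lipschitz.

For a nonempty polytope $Y\subset Q$ and $x\in Q$, the gap function is

$$g_Y(x)=\max_{y\in Y}F(x)^T(x-y).$$

Since $F$ is continuous, some $x\in Y$ has $g_Y(x)=0$.

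The method has parameters $\Delta,\delta,\gamma>0$, $\varepsilon\in(0,1)$ and $\gamma_0\in[0,\gamma]$.

**Algorithm 1**

*Step 0.* Set $X_1=Q$ and $s=1$.

*Step 1.* Let $\Delta_s=\max\{(1-\varepsilon)^{s-1}\Delta,\gamma_0\}$. Choose $x^s\in X_s$ with $g_{X_s}(x^s)\le\Delta_s$.

*Step 2.* If $\omega(t,x^s)>\delta$ for some $t$, return one such constraint (a *cut*) and add it to $X_s$ to form $X_{s+1}$. Otherwise $x^s$ is *accepted*; stop if $\Delta_s\le\gamma$, and set $X_{s+1}=X_s$ if not.

*Step 3.* Increase $s$ by one and go to step 1.

Algorithm 1 of [4] is the case $\gamma=\delta$, $\gamma_0=0$, with every visit to step 1 counted as an iteration. The floor $\gamma_0$ lets us also treat the variant that never asks for more accuracy than is finally wanted.

**Definition 1** A *rule* is a possibly randomized procedure that carries out step 1 using $F$, $Q$, $\hat x$, the constants of Assumption 1, the parameters, and the earlier answers of step 2. Its computational effort and its access to $F$ are unrestricted.

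Our examples have finite $T$. Linear interpolation of $u$ and $\lambda$ turns $T$ into an interval without changing $X$ or the largest violation at any point.

Put $\Lambda=\max\{(M+LD)D,\ D^2/\alpha\}$. Directly from the definition, for $x,x'\in Q$,

$$g_Y(x)\le\Lambda,\qquad |g_Y(x)-g_Y(x')|\le\Lambda\|x-x'\|/D. \tag{2.2}$$

**Lemma 1** *Let $c,w\in Q$ and $a,b\ge0$. If $F(c)^T(w-c)\ge0$, $g_Y(w)\le a\Lambda$ and $\operatorname{dist}(c,Y)\le bD$, then $g_Y(c)\le2\Lambda\sqrt{a+b}$.*

*Proof* By (2.2) we may assume $a\le1$. From (2.1),

$$\alpha\|F(w)-F(c)\|^2\le F(w)^T(w-c)\le g_Y(w)+MbD\le(a+b)\Lambda .$$

Hence, for $y\in Y$,

$$F(c)^T(c-y)\le F(c)^T(w-y)\le g_Y(w)+D\|F(w)-F(c)\|\le\Lambda\big(a+\sqrt{a+b}\big).$$

Since $a\le\sqrt{a+b}$, the result follows. □

## 3 Slow reduction of the tolerance

Our rule runs a single localization method, of the type studied in [11], and never restarts it. The difficulty is that an inequality $F(c)^T(x-c)\le0$ generated at an infeasible point $c$ may remove the solutions of later relaxations. We show that such inequalities do no harm when the tolerance decreases slowly.

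We use Grünbaum's theorem [7]: a halfspace whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Note that $1-1/e<e^{-\beta}$ for $\beta=0.45$.

**Algorithm 2** (a rule for step 1)

Start with $K_0=Q$ and $A=\{\hat x\}$. For $j=1,2,\dots$, let $c_j$ be the centroid of $K_{j-1}$, and let $X_s,\Delta_s$ be the current polytope and tolerance.

(i) If $c_j\notin X_s$, let $v_j=u(t)$ for a constraint $t$ of $X_s$ violated by $c_j$.

(ii) If $c_j\in X_s$ and $g_{X_s}(c_j)>\Delta_s$, let $v_j=F(c_j)$.

(iii) Otherwise submit $x^s=c_j$ to step 2. If a cut $t$ is returned, let $v_j=u(t)$. If $c_j$ is accepted, let $v_j=F(c_j)$ and add $c_j+(\delta/r)(\hat x-c_j)$ to $A$.

Set $K_j=\{x\in K_{j-1}\mid v_j^T(x-c_j)\le0\}$. As soon as a point of $A$ has gap at most $\gamma/2$ on the current polytope, leave the loop and submit that point in all remaining iterations.

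For $\delta\le r$, Assumption 1 gives $A\subset X$. A similar shift restores feasibility in [4, Theorem 4].

**Theorem 1** *Suppose that*

$$\varepsilon\le\frac1{20n},\qquad \Delta\ge5\Lambda\Big(\frac{2D}{r}\Big)^{1/8},\qquad\gamma\le\Lambda,\qquad\delta\le\frac{r\gamma^2}{128\Lambda^2}.$$

*With the above rule, and whichever cuts step 2 returns, Algorithm 1 stops at the first iteration with $\Delta_s\le\gamma$. The number of cuts and the number of steps of the loop are at most*

$$J=\Big\lceil\frac n\beta\ln\frac{128D\Lambda^2}{r\gamma^2}\Big\rceil .$$

*Proof* Put $\theta_j=(2D/r)e^{-\beta j/n}$. The hypotheses give $1-\varepsilon\ge e^{-\beta/(8n)}$ and

$$\frac\delta r\le\frac{\gamma^2}{128\Lambda^2}\le\theta_J\le\frac{\gamma^2}{64\Lambda^2},\qquad \Delta_j\ge5\Lambda\theta_{j-1}^{1/8}. \tag{3.1}$$

In particular $\Delta_{J+1}>\gamma$, so Algorithm 1 does not stop during the first $J$ steps of the loop. The tolerance in force at step $j$ of the loop is at least $\Delta_j$.

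Suppose that the loop has not been left after $J$ steps. Then $v_1,\dots,v_J$ are nonzero, because an accepted point with $F(c_j)=0$ would put into $A$ a point with gap at most $\Lambda\delta/r\le\gamma/2$. Let $Y_j$ be the current polytope after $j$ steps. We claim that, for $0\le j\le J$, the set $A$ then contains a point $\bar x_j$ with

$$g_{Y_j}(\bar x_j)\le4\Lambda\sqrt{\theta_j}. \tag{3.2}$$

If $\theta_j\ge1$, which includes $j=0$, take $\hat x$. Otherwise assume (3.2) for smaller indices, and let $z$ solve VI$(Y_j,F)$. The ball $(1-\theta_j)z+\theta_jB(\hat x,r)$ lies in $Y_j$. By Grünbaum's theorem its volume exceeds that of $K_j$, so it contains a point $w\notin K_j$. Note that $\|w-z\|\le\theta_jD$. Since $w\in Y_j$, it satisfies every inequality of $K_j$ that came from a constraint. Hence

$$F(c_i)^T(w-c_i)>0$$

for some $i\le j$ at which either case (ii) occurred or $c_i$ was accepted.

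Suppose that case (ii) occurred, and write $Y=Y_{i-1}$. Since $\bar x_{i-1}\in X\subset Y_j$, we have $F(z)^T(\bar x_{i-1}-z)\ge0$. Also $z\in Y$. Lemma 1 and (3.2) give $g_Y(z)\le4\Lambda\theta_{i-1}^{1/4}$, and then (2.2) gives $g_Y(w)\le5\Lambda\theta_{i-1}^{1/4}$. Applying Lemma 1 to $c_i$ and $w$, we obtain

$$g_Y(c_i)\le2\sqrt5\,\Lambda\theta_{i-1}^{1/8}<\Delta_i,$$

which contradicts case (ii).

Thus $c_i$ was accepted. The point $\bar x_j$ stored at that step lies in $X$ and within distance $(\delta/r)D\le\theta_jD$ of $c_i$. Since $g_{Y_j}(w)\le\Lambda\theta_j$, Lemma 1 and (2.2) yield

$$g_{Y_j}(\bar x_j)\le2\Lambda\sqrt{2\theta_j}+\Lambda\theta_j\le4\Lambda\sqrt{\theta_j}.$$

This proves (3.2). For $j=J$ the bound is at most $\gamma/2$, a contradiction.

So the loop is left within $J$ steps, while the tolerance still exceeds $\gamma$. The point submitted afterwards lies in $X$ and is always accepted. It remains admissible in step 1, because the first tolerance not exceeding $\gamma$ is at least $(1-\varepsilon)\gamma\ge\gamma/2$. □

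Centroids can be replaced by centers of inscribed ellipsoids whose volume is within the factor $0.99$ of the maximum. A cut through such a center multiplies the maximal volume of an inscribed ellipsoid by at most $0.9$ [15], and such ellipsoids can be computed in polynomial time [9]. The same proof then applies with $\beta=0.1$ and $\varepsilon\le1/(100n)$.

For later comparison we record a bound for arbitrary $\varepsilon$. It is a standard level set argument in the spirit of [10].

**Proposition 1** *If $F$ is constant and $\gamma_0=\gamma\le MD$, some rule needs only $O\big(\frac{nMD}{\gamma}\log\frac{MD^2}{r\gamma}\big)$ cuts, for all $\varepsilon$, $\Delta$ and $\delta$.*

*Proof* Work in rounds. At the start of a round let $\ell$ be the minimum of $F^Tx$ on the current polytope. Submit the centroid of $X_s\cap\{F^Tx\le\ell+\gamma\}$ until the minimum on $X_s$ exceeds $\ell+\gamma/2$. These points have gap at most $\gamma$, and an accepted point is resubmitted until the algorithm stops. During a round the set contains a ball of radius $r\gamma/(2MD)$, and each cut multiplies its volume by at most $e^{-\beta}$. There are at most $1+2MD/\gamma$ rounds. □

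## 4 Fast reduction of the tolerance

We combine two groups of constraints. The first hides the second until the tolerance is small. The second then has to be generated one constraint at a time. From now on $n$ exceeds a sufficiently large absolute constant.

**Definition 2** A *chain* of length $N$ consists of a box $B\subset[-1,1]^q$, an affine mapping $G:B\to R^q$, affine functions $h_0,\dots,h_N$, points $y_0,\dots,y_N\in B$ and positive numbers $\tau_0,\dots,\tau_{N-1}$ with the following properties.

(C1) $h_l(y_k)\le0$ for $l\le k$.

(C2) Let $k<N$, $y\in B$, $\zeta\ge\max\{0,h_0(y),\dots,h_k(y)\}$ and $G(y)^T(y-y_k)+\zeta\le\tau_k$. Then $h_{k+1}(y)\ge\zeta+\frac12$, and $h_{k+1}(y)>h_l(y)$ for all $l>k+1$.

The chain *fits dimension $n$* if, in addition:

- $q+1\le n/4$ and the sides of $B$ have length at least $2/n$;
- $|h_k|$, $\|\nabla h_k\|$ and $\|G\|$ are at most $n^2$ on $B$, and $G$ is co-coercive with modulus $n^{-2}$;
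- $\tau_k\ge n^{-4}e^{-10k/n}$ for all $k$.

**Proposition 2** *Let $\varepsilon\ge10/n$, $\Delta\ge1$, $\rho=n^{-31}\Delta^{-4}$ and $\delta,\gamma\le\rho$. Suppose that a chain of length $N$ fits dimension $n$ and that $\gamma_0\le n^4\rho\min_k\tau_k$. Then for every rule there are a regular problem and a realization of step 2 that returns only most violated constraints, such that at least $N$ cuts are made with probability at least $1/2$. The mapping $F$ is affine and co-coercive, and it is constant if $G$ is.*

*Proof* **The problem.** Put

$$m=n-q-1\ge 3n/4,\qquad H=\lceil\log_2(3n^6\Delta)\rceil,\qquad\eta=16^{-H}/(3n^2).$$

Then $\eta\ge n^4\rho$, and

$$(1-\varepsilon)^{Hm/2}\Delta\le e^{-3.75H}\Delta\le32^{-H}\Delta\le\eta n^{-4}. \tag{4.1}$$

Define

$$Q=\{(p,y,z)\in[-1,1]^m\times B\times[0,1]\mid \eta h_0(y)\le z\},\qquad F(p,y,z)=(0,\eta G(y),1). \tag{4.2}$$

The *chain constraints* are $\eta h_k(y)-z\le0$ for $1\le k\le N$.

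The other constraints follow the nested cube construction of Nemirovski and Yudin [13], in the string guessing form of Braun, Guzmán and Pokutta [3]. Given $\sigma^1,\dots,\sigma^H\in\{-1,1\}^m$, put

$$p^0=0,\quad p^l=p^{l-1}+2\cdot4^{-l}\sigma^l,\quad \xi_l(p)=4^l\|p-p^l\|_\infty,\quad\varphi_l(p)=16^{-l}\big(\xi_l(p)-\tfrac23\big).$$

For each level $1\le l\le H$ we impose $\varphi_l(p)\le z$ through the $2m$ inequalities

$$\pm8^{-l}(p_i-p^l_i)-\tfrac23\,16^{-l}-z\le0 .$$

On $Q$ we have $\varphi_l\le1/4$ and $\eta h_k\le1/4$. Thus we may take $\hat x=(0,\text{center of }B,\frac12)$. The mapping $F$ is co-coercive with modulus 1 and has norm at most 2, so the problem is regular. The data given to the rule do not depend on $\sigma$. Since $\xi_l(p^H)\le2/3$,

$$\varphi_l(p^H)\le0\quad\text{for all }l. \tag{4.3}$$

**Step 2.** We have $|\xi_{l+1}-4\xi_l|\le2$. If $\xi_l(p)\ge1$, it follows that $\xi_{l+1}(p)\ge1$ and $\varphi_{l+1}(p)\le\varphi_l(p)$. Consequently,

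$$\xi_l(p)\ge1\ \Longrightarrow\ \varphi_l(p)\ge\varphi_{l'}(p)\ \text{ for } l'>l,\quad\text{and}\quad \varphi_l(p)\ge\tfrac13 16^{-H}\ge\eta h_k(y)\ \text{ for all }k. \tag{4.4}$$

Given $(p,y,z)$, step 2 scans the levels $l=1,2,\dots,H$. At level $l$ it reads the signs $\sigma^l_i$ in order of decreasing $|p_i-p_i^{l-1}|$, with ties broken by index. A sign is a *miss* if it differs from the sign of $p_i-p_i^{l-1}$, where $0$ counts as positive. The scan halts at the first miss. It also halts after reading all of level $l$ if $\xi_l(p)>1$. A scan that passes all levels without halting is *complete*.

Suppose that the scan halts at a miss $\sigma_i^l$. Then

$$|p_i-p_i^l|=2\cdot4^{-l}+|p_i-p_i^{l-1}|.$$

Because $\xi_{l-1}(p)\le1$, every coordinate $i'$ read earlier at this level has $|p_{i'}-p^l_{i'}|\le2\cdot4^{-l}$. By the reading order, no unread coordinate gives a larger value than $i$ does. Thus coordinate $i$ attains $\xi_l(p)$, and $\xi_l(p)\ge2$.

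By (4.4), whenever the scan halts, a most violated constraint occurs among the level inequalities determined by the signs just read. In that case step 2 examines only these inequalities. After a complete scan it examines all constraints. It returns the most violated one examined, with ties broken by index, provided the violation exceeds $\delta$. In particular, a chain constraint is returned only after a complete scan.

**The delay.** Choose the $Hm$ signs independently and uniformly. Until the first complete scan, the run depends only on the rule's randomness and the signs already read. Hence each sign, when first read, is a miss with conditional probability $1/2$. Count these misses, adding an independent fair coin for each sign that is never read. The total is binomial with parameters $Hm$ and $1/2$, so it is at least $Hm/2$ with probability at least $1/2$.

A complete scan reads all signs and has no miss, and any other scan has at most one miss. Therefore, with probability at least $1/2$,

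$$\text{every iteration $s$ with a complete scan satisfies } s-1\ge Hm/2. \tag{4.5}$$

Fix $\sigma$ for which (4.5) has probability at least $1/2$ over the rule's randomness, and consider a run satisfying (4.5).

**The chain.** Suppose that the chain constraints returned so far are exactly $1,\dots,k$, where $0\le k<N$. Let $s$ be the next iteration that stops the algorithm or returns a chain constraint. It exists because $T$ is finite and eventually $\Delta_s\le\gamma$.

We claim that $\Delta_s\le\eta\tau_k$. If $k=0$ and the algorithm stops, then $\Delta_s\le\gamma\le\eta n^{-4}\le\eta\tau_0$. In every other case (4.5) gives $s-1\ge Hm/2+k$, and by (4.1),

$$\Delta_s\le\max\{\eta n^{-4}e^{-10k/n},\gamma_0\}\le\eta\tau_k .$$

By (C1) and (4.3), the point $(p^H,y_k,0)$ lies in $X_s$. Writing $x^s=(p,y,\eta\zeta)$, we obtain

$$\eta\big(G(y)^T(y-y_k)+\zeta\big)\le g_{X_s}(x^s)\le\eta\tau_k.$$

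By (C2), chain constraint $k+1$ is violated by at least $\eta/2>\delta$, and strictly more than any other chain constraint. So the algorithm does not stop, and it returns constraint $k+1$. By induction all $N$ chain constraints are returned. □

## 5 Worst-case examples

The first chain counts in binary. Its inequalities are the familiar ones for lexicographically ordered 0/1 vectors. We weight them so that the next one is always the most violated. The counter starts with large increments, which gives the tolerance time to become exponentially small.

**Example 1** Let $2\le d\le n/4-1$, $b=\min\{d,\lceil2\log_2n\rceil\}$ and $B=[0,1]^d$. Let $G$ be the constant vector with $G_i=2^{-i-1}$.

List as $a_0<\dots<a_N$ the multiples of $2^{d-b}$ in $[0,2^{d-1})$, called the first part, followed by all integers in $[2^{d-1},2^d)$, called the second part. Then $N\ge2^{d-1}$. Let $y_k$ be the vector of binary digits of $a_k$, most significant first.

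For $k<N$, put $d_k=b$ in the first part and $d_k=d$ in the second. Let $S_k$ be the nonempty set of positions $i\le d_k$ at which $y_k$ is zero. Put $W_k=|S_k|+d$ in the first part and $W_k=|S_k|$ in the second. With $y(S)=\sum_{i\in S}y_i$, define

$$h_0=0,\qquad h_{k+1}(y)=W_k\big(1-y(S_k)\big),\qquad\tau_k=2^{-d_k}/(16d).$$

**Lemma 2** *Example 1 is a chain that fits dimension $n$.*

*Proof* For $l<k$, the first position at which $a_l$ and $a_k$ differ belongs to $S_l$, and $y_k$ equals 1 there. This gives (C1).

Let $k,y,\zeta$ be as in (C2), and let $I$ be the set of positions at which $y_k$ equals 1. All of them are at most $d_k$. For $j\in I$ put $S^j=\{j\}\cup\{i<j\mid i\notin I\}$. Replacing all digits of $a_k$ after position $j$ by zeros gives a positive member of the list. Its predecessor $a_l$ satisfies $l<k$ and $S_l=S^j$. Since $W_l\ge1$ and $\zeta\ge0$, we get $y(S^j)\ge1-\zeta$. Therefore

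$$G^Ty=\sum_{j\in I}G_j\,y(S^j)+\sum_{i\notin I}\Big(G_i-\sum_{j\in I,\,j>i}G_j\Big)y_i\ \ge\ (1-\zeta)G^Ty_k+2^{-d_k-1}y(S_k).$$

As $G^Ty_k<1/2$, it follows that $\zeta/2+2^{-d_k-1}y(S_k)\le\tau_k$. Hence

$$\zeta+y(S_k)\le\frac1{8d},\qquad y(\{j\})\ge1-\frac1{8d}\quad(j\in I),$$

where the second inequality uses $S^j\setminus\{j\}\subset S_k$. Since $W_k\le2d$,

$$h_{k+1}(y)\ge W_k-\tfrac14\ge\zeta+\tfrac12 .$$

Now let $k<l<N$. If $S_l$ meets $I$, then $h_{l+1}(y)\le1/4$. Otherwise, either $a_k,a_l$ lie in the same part and $S_l\subsetneq S_k$, or they lie in different parts and $W_l<d<W_k$. In both cases $h_{l+1}(y)\le W_l\le W_k-1$. This proves (C2).

If $d_k=b$, then $\tau_k\ge1/(8n^3)\ge n^{-4}$. Otherwise $k\ge2^{b-1}\ge n^2/2$, and $\tau_k\ge2^{-n}/(4n)\ge n^{-4}e^{-10k/n}$. The other size conditions are immediate. □

The second chain has numbers $\tau_k$ of inverse polynomial size throughout. Its pattern is that of the bigger-number game of [18], in which the larger number wins and earns a bonus for being larger by exactly one. We realize this pattern by an affine mapping in polynomial dimension. We use Hoeffding's inequality in the following form: if $w$ is uniform on $\{\pm\kappa^{-1/2}\}^\kappa$, $v\neq0$ is fixed and $a>0$, then

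$$\Pr(w^Tv>a)\le\exp\big(-\kappa a^2/(2\|v\|^2)\big). \tag{5.1}$$

**Example 2** Let $d$ be the largest integer for which $\kappa=10^7d^5$ satisfies $2\kappa+1\le n/4$. Put $N=2^d-1$ and $\mu=1/(1600d^2)$. Choose independent uniform vectors in $\{\pm\kappa^{-1/2}\}^\kappa$, namely $w_0,\dots,w_{N+1}$ and one vector $e_\pi$ for each binary string $\pi$ of length less than $d$.

Regard $k\in\{0,\dots,N\}$ as a string of $d$ digits, most significant first. Let $P_k^i$ be the set of strings $\pi$ such that $\pi$ followed by the digit $i$ is a prefix of $k$. Define

$$a_k=9d\,w_k+\sum_{\pi\in P^1_k}e_\pi,\qquad b_k=9d\,w_{k+1}+\sum_{\pi\in P^0_k}e_\pi,\qquad y_k=(a_k,b_k).$$

Let $B=[-10d/\sqrt\kappa,\,10d/\sqrt\kappa]^{2\kappa}$. For $y=(y',y'')\in R^\kappa\times R^\kappa$ put

$$G(y)=\mu y+(y'',-y'),\qquad h_k(y)=G(y_k)^T(y_k-y),\qquad\tau_k=\mu.$$

For every outcome, $y_k\in B$. On $B$ we have $\|y'\|,\|y''\|\le10d$, $\|G\|\le15d$ and $|h_k|\le430d^2$, and $G$ is co-coercive with modulus $\mu/2$. Moreover,

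$$\big|h_l(y)-(a_l^Ty''-b_l^Ty')\big|=\mu\,|y_l^T(y_l-y)|\le\tfrac14. \tag{5.2}$$

**Lemma 3** *With probability at least $3/4$, Example 2 is a chain that fits dimension $n$ and has the following further property. If $k<N$, $y\in B$, $\zeta\ge h_k(y)$ and $G(y)^T(y-y_k)+\zeta\le\mu$, then $h_{k+1}(y)\ge\zeta+50d^2$.*

*Proof* There are $2^{d+1}$ random vectors. By (5.1), except with probability $4^{d+1}e^{-31d}\le1/4$, all inner products between different ones are at most $1/(400d^2)$ in absolute value. Assume this.

The set $P_l^1\cap P_k^0$ has one element if $l>k$ and is empty otherwise. Hence $a_l^Tb_k$ is within $1/4$ of $0$ for $l\le k$, of $81d^2+1$ for $l=k+1$, and of $1$ for $l>k+1$. With (5.2) and $h_k(y_k)=0$, this gives

$$h_l(y_k)\le0\ \ (l\le k),\qquad h_{k+1}(y_k)\ge81d^2,\qquad h_l(y_k)\le2\ \ (l>k+1).$$

For $y,\zeta$ as in the statement,

$$\mu\|y-y_k\|^2=G(y)^T(y-y_k)+h_k(y)\le\mu,$$

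so $\|y-y_k\|\le1$. It follows that $\zeta\le1+15d$, that $h_{k+1}(y)\ge81d^2-15d$, and that $h_l(y)\le2+15d$ for $l>k+1$. These bounds imply (C2) and the further property. The size conditions follow from the bounds preceding (5.2). □

**Theorem 2** *Let $n$ be sufficiently large, $\varepsilon\ge10/n$, $\Delta\ge1$, $\rho=n^{-31}\Delta^{-4}$ and $\delta,\gamma\le\rho$. For every rule and every $\gamma_0\in[0,\gamma]$, each of the following holds with probability at least $1/2$ on some regular problem, with step 2 returning most violated constraints under a suitable tie-breaking.*

(a) *$F$ is constant and the number of cuts is at least $\min\{2^{n/5},\rho/\gamma_0\}$, where $\rho/0=\infty$.*

(b) *$F$ is affine and co-coercive and the number of cuts is $2^{\Omega(n^{1/5})}$.*

*Proof* For (a), use Example 1 with the largest integer $d$ such that $d\le n/4-1$ and $2^d\gamma_0\le4\rho$. Then $d\ge2$ and $\min_k\tau_k\ge2^{-d}/(4n)$, so $\gamma_0\le n^4\rho\min_k\tau_k$. Proposition 2 gives at least $2^{d-1}\ge\min\{2^{n/4-3},\rho/\gamma_0\}$ cuts.

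For (b), fix an outcome of Example 2 as in Lemma 3. Since $\mu\ge1/n$, Proposition 2 applies for every $\gamma_0\le\rho$. □

Theorems 1 and 2 apply to a common range of parameters. For example, take regular problems with $n$ large, $\Delta=n^4$, $\gamma\le n^{-47}$ and $\delta=\gamma^2/n^8$. The worst-case number of cuts of the best rule is then as follows.

| | $\varepsilon\le1/(20n)$ | $\varepsilon\ge10/n$ |
|---|---|---|
| $F$ constant, $\gamma_0=0$ | $O(n\log(1/\gamma))$ | at least $2^{n/5}$ |
| $F$ constant, $\gamma_0=\gamma\ge2^{-n/5}$ | $O(n\log(1/\gamma))$ | $1/\gamma$, up to factors polynomial in $n$ |
| $F$ affine, any $\gamma_0\le\gamma$ | $O(n\log(1/\gamma))$ | $2^{\Omega(n^{1/5})}$ |

The upper estimate in the second row on the right is Proposition 1.

Finally, we show that Theorem 1 fails for $\delta=\gamma$, however slowly the tolerance is reduced.

**Theorem 3** *Let $n$ be sufficiently large and $\gamma\le\delta\le1/200$. Let $\Delta>0$, $\varepsilon\in(0,1)$ and $\gamma_0\in[0,\gamma]$ be arbitrary, and let step 2 return the most violated constraint of least index. For every rule there is a regular problem with affine co-coercive $F$ on which, with probability at least $1/2$, Algorithm 1 performs $2^{\Omega(n^{1/5})}$ iterations.*

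*Proof* Use the random data of Example 2. Put $m=n-2\kappa-1$ and $\eta=\delta/(40d^2)$. Take $Q$ as in (4.2), impose only the chain constraints, and let

$$F(p,y,z)=n\,(0,\eta G(y),1).$$

Then $\eta|h_k|\le1/4$, $\|F\|\le2n$, and $F$ is co-coercive with modulus $1/(80\delta n)\ge1/n$. So the problem is regular for every outcome, with the same $\hat x$ as before.

Consider an auxiliary run in which iteration $s$ examines only constraints $1,\dots,s$. If the rule is undefined for some sequence of answers, let it submit $\hat x$. In this run $x^s=(p,y,z)$ depends only on the rule's randomness, the vectors $e_\pi$, and $w_0,\dots,w_s$. For $l>s$ it is therefore independent of $w_l$ and $w_{l+1}$. By (5.1), except with probability $2e^{-\kappa/200}$, both $w_l^Ty''$ and $-w_{l+1}^Ty'$ are at most $d$. Since $|P_l^0|+|P_l^1|=d$, inequality (5.2) then gives

$$\eta h_l(y)-z\le\eta\big(\tfrac14+10d^2+18d^2\big)<\delta .$$

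Thus, except with probability $2\cdot4^de^{-\kappa/200}\le1/4$, the true run agrees with the auxiliary run through iteration $N$, or until both stop. With probability at least $1/2$, this agreement and the conclusion of Lemma 3 both hold.

In that event, suppose that the algorithm stops at an iteration $s\le N$. Let $k$ be the largest index for which $\eta h_k(y)\le z$ is a constraint of $X_s$. Then $0\le k\le s-1<N$, and $(0,y_k,0)\in X_s$ by (C1). Writing $x^s=(p,y,\eta\zeta)$, we have $\zeta\ge h_k(y)$ and

$$G(y)^T(y-y_k)+\zeta\le\frac{\gamma}{n\eta}\le\frac{40d^2}{n}\le\mu .$$

By Lemma 3, constraint $k+1$ is violated by at least $50d^2\eta>\delta$, so $x^s$ is not accepted. This contradiction shows that the run has more than $N$ iterations. By averaging, some fixed outcome of the vectors has this property with probability at least $1/2$ over the rule's randomness. □

## 6 Conclusion

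For Lipschitz continuous pseudo-co-coercive mappings, with constraints accessible only through separation, we have determined up to a constant factor how fast the inexact cutting plane method of [4] may reduce its tolerance. With a large initial tolerance and a finer feasibility tolerance, the factor $1-1/(20n)$ permits a number of cuts logarithmic in the accuracy. With the factor $1-10/n$, every rule for choosing inexact solutions has an exponential worst case. Under the original stopping test, which uses a single tolerance, no schedule of this form gives a polynomial bound.

We do not know the exact constant in the threshold, whether $\delta$ in Theorem 1 can be taken proportional to $\gamma$ with an inverse polynomial factor, or whether the threshold remains of order $1/n$ for monotone mappings that are not pseudo-co-coercive.

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
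2. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
3. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
4. Fang, S.-C., Wu, S., Birbil, Ş.İ.: Solving variational inequalities defined on a domain with infinitely many linear constraints. Comput. Optim. Appl. **37**, 67–81 (2007)
5. Goffin, J.-L., Marcotte, P., Zhu, D.: An analytic center cutting plane method for pseudomonotone variational inequalities. Oper. Res. Lett. **20**, 1–6 (1997)
6. Gondzio, J., González-Brevis, P., Munari, P.: New developments in the primal–dual column generation technique. Eur. J. Oper. Res. **224**, 41–51 (2013)
7. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
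8. Kelley, J.E.: The cutting-plane method for solving convex programs. J. SIAM **8**, 703–712 (1960)
9. Khachiyan, L.G., Todd, M.J.: On the complexity of approximating the maximal inscribed ellipsoid for a polytope. Math. Program. **61**, 137–159 (1993)
10. Lemaréchal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
11. Magnanti, T.L., Perakis, G.: A unifying geometric solution framework and complexity analysis for variational inequalities. Math. Program. **71**, 327–351 (1995)
12. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer Academic, Boston (2004)
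15. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Sov. Math. Dokl. **37**, 226–230 (1988)
16. Thilakasiri, D., Boob, D.: First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329 (2026)
17. Turan, E.M., Jäschke, J., Kannan, R.: Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219 (2023)
18. Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797 (2024)
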